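\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cI}{\mathcal I}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ao}{\alpha_\circ}
\newcommand{\br}[1]{\langle #1\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A Sharp Isoperimetric Threshold and Universality\\ for Wasserstein--Fisher--Rao Gradient Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
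\maketitle

\begin{abstract}
Crucinio and Pathiraja showed that Wasserstein--Fisher--Rao (WFR) gradient flows preserve strong log-concavity under a condition involving four derivatives of the target potential, and asked whether their assumptions can be relaxed. We determine how much isoperimetry survives when this condition is removed. Consider a target on $\R^d$ whose potential has Hessian between $(1-\eps)I$ and $I$, a standard Gaussian start at its mode, and a birth--death rate $\kappa\le1$. The answer is governed by the single number $A=\kappa\eps^2\sqrt d$. If the condition number is bounded and $\kappa\eps^2$ is below a constant, the worst-case Log-Sobolev constant along the flow is $\exp(\Theta(A^2))$ up to constant factors, and the upper bound is uniform in time. As $A\to\infty$ the flow becomes universal: every probability density can be approximated by a marginal of the flow between a Gaussian and a nearly Gaussian, strongly log-concave target. The same threshold governs simulation. The flow can be sampled at polynomial cost when $A$ is small, whereas every algorithm needs $\exp(\Omega(A^2))$ queries when $A$ is large. None of this occurs for the Wasserstein flow or the Fisher--Rao flow alone.
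\end{abstract}

\section{Introduction}

Suppose that we wish to draw samples from a density $\pi\propto e^{-V}$ on $\R^d$, with access only to $V$ and its derivatives. Many samplers are designed in two stages. One chooses a curve of measures $(\mu_t)$ that decreases the Kullback--Leibler (KL) divergence to $\pi$, and then builds an algorithm that follows the curve. The merit of such a curve depends on how fast it converges, and also on whether the measures along it are well behaved.

Two curves are classical. The Wasserstein (W) gradient flow is the law of the Langevin diffusion \citep{jko}. The Fisher--Rao (FR) gradient flow is a time change of geometric tempering \citep{dep}. For a smooth strongly log-concave target and a Gaussian start, both satisfy a dimension-free Log-Sobolev inequality (LSI) at all times, and both can be sampled at polynomial cost. The WFR flow adds the two dynamics together. It was introduced to sampling by \citet{lln} in order to accelerate Langevin dynamics, and particle approximations have been developed by \citet{lln}, \citet{lsw} and \citet{cp-smc}.

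It is natural to expect the sum to be as well behaved as its parts. \citet{cp} proved that it preserves strong log-concavity when a Schr\"odinger potential built from $V$ is sufficiently convex. They attribute this to a regularising effect of the FR component, and ask whether their assumptions can be relaxed or replaced by weaker geometric conditions.

We answer this question for the standard class of smooth strongly log-concave targets. Let $1/(1-\eps)$ be the condition number, let $\kappa\in(0,1]$ be the birth--death rate in units of the smoothness constant, and put
\begin{equation}\label{eq:A}
A:=\kappa\,\eps^2\sqrt d .
\end{equation}
The paper contains three groups of results.
\begin{itemize}
\item With no condition on higher derivatives, the WFR flow satisfies an LSI with constant $Ce^{CA^2}$ uniformly in time, provided that $\kappa\eps^2$ is below a constant (Section~\ref{sec:upper}).
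\item This bound is sharp, since the Poincar\'e constant along the flow can be as large as $e^{cA^2}$. In fact, for large $A$ the flow can pass arbitrarily close to \emph{any} prescribed marginal distribution (Section~\ref{sec:lower}).
\item For small $A$ the law $\mu_t$ can be sampled with polynomially many queries to $V$, while for large $A$ every algorithm needs $e^{cA^2}$ queries (Section~\ref{sec:complexity}).
\end{itemize}
Thus at unit rate the transition occurs at condition number $1+\Theta(d^{-1/4})$, and at fixed condition number it occurs at rate $\kappa\asymp d^{-1/2}$. When both are fixed, the WFR flow can be exponentially metastable and exponentially hard to simulate in the dimension, although its target is easy.

\medskip\noindent\textbf{Notation}
Measures are identified with their densities, and Hessians are measured in operator norm. The relative Fisher information is $\cI(\nu\|\mu)=\E_\nu|\nabla\log(\nu/\mu)|^2$. The Log-Sobolev constant $\lambda_\mu$ and the Poincar\'e constant $C_P(\mu)$ are the best constants in
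\[
\Ent_\mu(f^2)\le2\lambda_\mu\,\E_\mu|\nabla f|^2,\qquad \Var_\mu(f)\le C_P(\mu)\,\E_\mu|\nabla f|^2
\]
over bounded Lipschitz $f$. Recall that $C_P(\mu)\le\lambda_\mu$, and that $\lambda_\mu\le1/\alpha$ if $\mu$ is $\alpha$-strongly log-concave.

\section{Wasserstein--Fisher--Rao Gradient Flow}\label{sec:flow}

The WFR flow with birth--death rate $\kappa$ is
\begin{equation}\label{eq:wfr}
\partial_t\mu_t=\nabla\cdot\Big(\mu_t\nabla\log\frac{\mu_t}{\pi}\Big)-\kappa\,\mu_t\Big(\log\frac{\mu_t}{\pi}-\KL(\mu_t\|\pi)\Big).
\end{equation}
The following assumption is in force throughout.

\begin{assumption}\label{ass}
Let $\kappa\in(0,1]$, $\eps\in(0,1)$ and $\alpha:=1-\eps$.
\begin{enumerate}[label=(\alph*)]
\item $V$ belongs to the class $\cV(d,\eps)$ of $C^\infty$ functions with $V(0)=0$, $\nabla V(0)=0$ and $\alpha I\preceq\nabla^2V\preceq I$.
\item $\mu_0=\cN(0,I_d)$.
\end{enumerate}
\end{assumption}

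This is the usual setting of log-concave sampling in normalised units. Indeed, take the unit-rate flow for a target with $\alpha_\pi I\preceq\nabla^2V\preceq L_\pi I$, where $L_\pi\ge1$, started at the mode with covariance $I/L_\pi$. Rescaling space by $\sqrt{L_\pi}$ and time by $L_\pi$ gives \eqref{eq:wfr} with $\kappa=1/L_\pi$ and $\eps=1-\alpha_\pi/L_\pi$.

Under Assumption~\ref{ass} the FR flow is a geometric mean of $\mu_0$ and $\pi$, and so is $\alpha$-strongly log-concave. The W flow does not preserve log-concavity in general \citep{kol}, but its Log-Sobolev constant never exceeds $1/\alpha$ by Bakry--\'Emery theory \citep{bgl}. The two arguments cannot be combined, because the FR flow does not preserve functional inequalities. \citet{cksv} gave a non-log-concave target for which tempering worsens the Poincar\'e constant exponentially. Theirs is the closest earlier negative result, but it cannot occur under Assumption~\ref{ass}.

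The closest positive result is \citet[Theorem~1]{cp}, for $\kappa=1$. It states that $\mu_t$ is $\alpha/2$-strongly log-concave if
\begin{equation}\label{eq:schr}
-\tfrac12\Delta V+\tfrac14|\nabla V|^2+V
\end{equation}
is strongly convex with a large enough modulus. Its remaining hypotheses follow from Assumption~\ref{ass}. From it those authors deduce that the symmetrised KL decays at rate $\alpha+1$.

We work with the logarithm of the density ratio. Let $\psi(y):=V(y)-|y|^2/2$, so that
\begin{equation}\label{eq:psi}
-\eps I\preceq\nabla^2\psi\preceq0,\qquad -\tfrac\eps2|y|^2\le\psi\le0,\qquad|\nabla\psi|^2\le-2\eps\psi .
\end{equation}
By the solution of \eqref{eq:wfr} we mean $\mu_t\propto e^{h_t}\pi$, where
\begin{equation}\label{eq:hj}
\partial_th=\Delta h-\nabla V\cdot\nabla h+|\nabla h|^2-\kappa h,\qquad h_0=\psi .
\end{equation}
Write $P_t$ for the semigroup generated by $\Delta-\nabla V\cdot\nabla$. The next lemma is a gradient estimate of the type of \citet{ham}. Following \citet{cp-split,cp}, we prove it by splitting the flow.

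\begin{lemma}[Gradient estimate]\label{lem:grad}
Equation \eqref{eq:hj} has a unique non-positive classical solution. It is smooth and satisfies
\begin{equation}\label{eq:ham}
h_t\ge e^{-\kappa t}P_t\psi,\qquad|\nabla h_t|^2\le-2\eps e^{-(2\alpha+\kappa)t}h_t .
\end{equation}
In particular, $|\nabla h_t(y)|^2\le\eps^2e^{-2(\alpha+\kappa)t}(|y|^2+d/\alpha)$.
\end{lemma}

\begin{proof}
For a non-positive solution, $U=e^h$ takes values in $[0,1]$ and satisfies
\begin{equation}\label{eq:mild}
U_t=P_te^\psi-\kappa\int_0^tP_{t-s}(U_s\log U_s)\,ds .
\end{equation}
On $[0,1]$ the function $U\log U$ has modulus of continuity $Cr\log(e/r)$. Osgood's lemma in the supremum norm therefore gives uniqueness.

For existence, alternate the W step $U\mapsto P_\gamma U$ and the FR step $U\mapsto U^{e^{-\kappa\gamma}}$, starting from $e^\psi$. Consider the bound $|\nabla U|\le\sqrt\beta\,J(U)$, where $J(U)=U\sqrt{-\log U}$. It holds initially with $\beta=2\eps$. Since $J$ is concave and $|\nabla P_\gamma U|\le e^{-\alpha\gamma}P_\gamma|\nabla U|$, a W step multiplies $\beta$ by $e^{-2\alpha\gamma}$. An FR step multiplies it by $e^{-\kappa\gamma}$. Together with Jensen's inequality $\log P_\gamma U\ge P_\gamma\log U$, this gives \eqref{eq:ham} for the iterates.

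We have $U^{e^{-\kappa\gamma}}=U-\kappa\gamma U\log U+O(\gamma^2)$ uniformly on $[0,1]$. Hence the iterates satisfy the Riemann-sum version of \eqref{eq:mild} up to $O(\gamma)$ on bounded time intervals. They are uniformly Lipschitz in space, and therefore locally equicontinuous in time. A subsequential limit as $\gamma\to0$ solves \eqref{eq:mild} and satisfies \eqref{eq:ham}. It is positive, hence smooth by local parabolic regularity. The last claim follows from $P_t|y|^2\le|y|^2+d/\alpha$.
\end{proof}

\begin{remark}[Convergence]
The flow converges quickly for every target in $\cV(d,\eps)$, including those constructed below. For $s\in[0,1]$ let $\pi_s\propto e^{sh_t}\pi$. Then $\E_{\pi_s}(-h_t)\le\E_\pi(-h_t)\le e^{-\kappa t}\eps d/(2\alpha)$. By \eqref{eq:ham} and the LSI for $\pi$, we get $\KL(\pi_s\|\pi)\le s^2\eps^2d\,e^{-2(\alpha+\kappa)t}/(2\alpha^2)$. Since $\KL(\pi\|\mu_t)=\int_0^1s^{-2}\KL(\pi_s\|\pi)\,ds$,
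\begin{equation}\label{eq:rate}
\KL(\mu_t\|\pi)+\KL(\pi\|\mu_t)\le\frac{\eps^2d}{\alpha^2}\,e^{-2(\alpha+\kappa)t}.
\end{equation}
\end{remark}

\section{Preservation of the Log-Sobolev inequality}\label{sec:upper}

In this section we fix $\bar\eps<1$ and assume $\eps\le\bar\eps$. The constants $c,C>0$ depend only on $\bar\eps$.

We represent $\mu_T$ as a Lipschitz image of a tilted Gaussian measure. Let $\mathbb P$ be the joint law of a standard Gaussian vector in $\R^d$ and an independent Brownian motion. On this space, gradients and Lipschitz constants refer to the Cameron--Martin norm.

\begin{lemma}[Path representation]\label{lem:path}
Suppose that $\kappa\eps^2\le c$. For every $T>0$ there are a $C$-Lipschitz random vector $X_T$ and a Malliavin differentiable random variable $F$ such that, for all bounded $\varphi$,
\[
\int\varphi\,d\mu_T=\frac{\E[\varphi(X_T)e^F]}{\E e^F},\qquad\text{and}\qquad\log\E e^{12|\nabla F|^2}\le CA^2 .
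\]
\end{lemma}

The proof is in Appendix~\ref{app:path}. The Feynman--Kac formula alone would give $\kappa\eps\sqrt d$ in place of $A$. We gain the second power of $\eps$ by moving the part of the tilt that is linear in $\psi$ into the drift.

The next lemma is a version, with an explicit constant, of the perturbation theorem of \citet{as}; see \citet{gross} for related quantitative results. We need polynomial dependence on $\Theta$, so we include a proof in Appendix~\ref{app:as}.

\begin{lemma}[Tilts of a Gaussian measure]\label{lem:as}
If $\Theta:=\E e^{12|\nabla F|^2}<\infty$, then $\mathbb Q\propto e^F\mathbb P$ satisfies $\lambda_{\mathbb Q}\le32\,\Theta^7$ and $\KL(\mathbb P\|\mathbb Q)\le\log\Theta$.
\end{lemma}

A $C$-Lipschitz map multiplies the Log-Sobolev constant by at most $C^2$. The two lemmas therefore prove the following.

\begin{theorem}[Uniform-in-time LSI]\label{thm:upper}
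If $\kappa\eps^2\le c$, then for every $V\in\cV(d,\eps)$,
\[
\sup_{t\ge0}\lambda_{\mu_t}\le C\exp(CA^2).
\]
\end{theorem}

This regime extends well beyond warm starts. With $\kappa=1$ and $\eps=d^{-1/4}$ the bound is dimension-free, while $\KL(\mu_0\|\pi)$ can be of order $\sqrt d$.

\section{Loss of isoperimetry and universality}\label{sec:lower}

We now show that a prescribed function can be written into the log-density of the flow. Let $B,S\ge1$. Call $g\in C^\infty(\R^k)$ \emph{$(B,S)$-regular} if it is supported in $\{|x|\le BS\}$ and
\[
\|\nabla^lf\|_\infty\le BS^{2-l}\qquad\text{for }l=0,1,2\text{ and each }f\in\{g,\ \Delta g,\ x\cdot\nabla g,\ |\nabla g|^2\}.
\]
We write points of $\R^d$ as $y=(x,y')\in\R^k\times\R^{d-k}$.

\begin{proposition}[Prescribing the flow]\label{prop:embed}
There is a universal constant $C_*\ge1$ with the following property. Let $T,B,S\ge1$, $\eta\in(0,\frac14]$ and $1\le k\le d/2$, and suppose that
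\[
A\ge(Be^T/\eta)^{C_*}S .
\]
Then to each $(B,S)$-regular $g$ one can assign a potential $V_g\in\cV(d,\eps)$ such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $x\notin\operatorname{supp}g$ then $V_g(x,y')=V_0(x,y')$, where $V_0$ is the potential assigned to $g=0$. If $g$ is even then $V_g$ is even in $x$.
\item For $0\le T-t\le\eps S/A$, the flow with potential $V_g$ satisfies
\[
\mu_t(dx,dy')\propto e^{g(x)+R(x,y')}\,\cN(0,s^2I_k)(dx)\,m(dy'),\qquad|R(x,y')|\le\eta\big(S^2+D(y')\big).
\]
Here $1\le s^2\le1+\eta$, $m$ is a probability measure, and $D\ge0$ satisfies $\int e^{D/4}dm\le3$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:embed}, and the idea is as follows. A perturbation $p$ of a Gaussian potential enters \eqref{eq:hj} through the term $\nabla p\cdot\nabla h$. Since $|\nabla h|$ is of order $\eps\sqrt d$, a tiny perturbation can produce a large source. This source is integrated along the ancestral lineage of a particle alive at time $T$, a notion familiar from selection--mutation models \citep{chmt}. Without birth--death the lineage moves parallel to $\nabla h$, so the integral is a boundary term. With birth--death it makes an angle of order $\kappa$ with $\nabla h$. We can then let $p$ vanish on the lineage and choose its transversal slope freely, as a function of $x$ and of the position along the lineage. This produces an arbitrary source in $(t,x)$.

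By Jensen's inequality, (ii) implies that the $x$-marginal of $\mu_t$ is proportional to
\begin{equation}\label{eq:marg}
e^{g(x)+R_1(x)}\,\cN(0,s^2I_k)(dx),\qquad|R_1|\le\eta(S^2+4\log3).
\end{equation}

\begin{theorem}[Universality]\label{thm:univ}
Let $\nu$ be any probability density on $\R^k$, and let $T\ge1$ and $\delta>0$. There is $A_*=A_*(\nu,T,\delta)$ such that, whenever $A\ge A_*$, some $V\in\cV(d,\eps)$ has the following two properties.
\begin{enumerate}[label=(\roman*)]
\item The law of the first $k$ coordinates under $\mu_T$ is within $\delta$ of $\nu$ in total variation.
\item The target $\pi$ is within $\delta$ of an isotropic Gaussian in total variation.
\end{enumerate}
\end{theorem}

\begin{proof}
Approximate the density of $\nu$ with respect to $\cN(0,I_k)$, in $L^1(\cN(0,I_k))$, by a non-negative $\varphi\in C_c^\infty$. For large $L$ the function $g=\log(1+L\varphi)$ lies in $C_c^\infty$, and the probability measure proportional to $e^g\cN(0,I_k)$ is within $\delta/2$ of $\nu$. This $g$ is $(B,1)$-regular for some $B$. Apply Proposition~\ref{prop:embed} with $S=1$, noting that $d\ge A^2\ge2k$ for large $A$. For small $\eta$, \eqref{eq:marg} gives (i). Part (ii) is read off from the construction in Remark~\ref{rem:target}.
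\end{proof}

For quantitative statements we take $k$ of order $A^2$.

\begin{example}[Planted modes]\label{ex:bump}
Fix a smooth $\chi_1:\R\to[0,1]$ that equals $1$ on $[0,4]$ and $0$ on $[9,\infty)$. For $|\xi|\le14\sqrt k$ let
\[
g_\xi(x)=103\,k\,\chi_1(|x-\xi|^2/k).
\]
This function is supported in the closed ball $\mathcal B_\xi$ of radius $3\sqrt k$ about $\xi$. Each of $g_\xi$, $\Delta g_\xi$, $x\cdot\nabla g_\xi$ and $|\nabla g_\xi|^2$ is $k$ times a function of $x/\sqrt k$ with universally bounded $C^2$ norm. So $g_\xi$ is $(B,\sqrt k)$-regular for a universal $B$. The same holds for a sum of two such functions with disjoint supports.

Let $g$ be of either kind, and apply Proposition~\ref{prop:embed} with $\eta=1/4$ and $S=\sqrt k$. The ball of radius $2\sqrt k$ about the origin has $\cN(0,s^2I_k)$-mass at least $1/2$, by Markov's inequality. As the ball is symmetric, its translate by $\xi$ has mass at least $\frac12e^{-|\xi|^2/2}\ge\frac12e^{-98k}$. On this translate $g=103k$. Since $e^{|R_1|}\le3e^{k/4}$ in \eqref{eq:marg},
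\begin{equation}\label{eq:conc}
\mu_t(x\notin\operatorname{supp}g)\le18\,e^{k/2-5k}\le e^{-k}.
\end{equation}

It remains to choose $k$. Take a universal $C_1\ge1$ with $(4Be^T)^{C_*}\le e^{C_1T}$ for all $T\ge1$, and set
\begin{equation}\label{eq:AT}
C_2:=C_1+2,\qquad A_T:=e^{-C_2T}A,\qquad k:=\lfloor e^{-2C_1T}A^2\rfloor .
\end{equation}
If $A_T\ge1$, then $50A_T^2\le k\le d/2$ and the proposition applies. In that case \eqref{eq:conc} holds whenever $0\le T-t\le\eps e^{-C_2T}$.
\end{example}

\begin{theorem}[Sharpness of the threshold]\label{thm:lower}
Let $T\ge1$ and $A_T\ge1$. There is $V\in\cV(d,\eps)$ such that
\[
\lambda_{\mu_t}\ge C_P(\mu_t)\ge\exp(A_T^2)\qquad\text{for all }t\in[T-\eps e^{-C_2T},\,T].
\]
Consequently, under the hypotheses of Theorem~\ref{thm:upper},
\begin{equation}\label{eq:sharp}
c\,e^{cA^2}\le\sup_{V\in\cV(d,\eps)}\ \sup_{t\ge0}\,C_P(\mu_t)\le\sup_{V\in\cV(d,\eps)}\ \sup_{t\ge0}\,\lambda_{\mu_t}\le Ce^{CA^2}.
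\end{equation}
\end{theorem}

\begin{proof}
In Example~\ref{ex:bump} take $g=g_\xi+g_{-\xi}$ with $\xi=(14\sqrt k,0,\dots,0)$. The potential $V_g$ is even in $x$, and by uniqueness so is $\mu_t$. The function $f=\max(-1,\min(1,x_1))$ therefore has mean zero. On $\operatorname{supp}g$ it satisfies $f^2=1$ and $\nabla f=0$. By \eqref{eq:conc}, $\Var_{\mu_t}(f)\ge1-e^{-k}$ and $\E_{\mu_t}|\nabla f|^2\le e^{-k}$. Hence $C_P(\mu_t)\ge e^k-1\ge\exp(A_T^2)$.

For the lower bound in \eqref{eq:sharp}, take $T=1$ if $A_1\ge1$, and use $C_P(\mu_0)=1$ otherwise.
\end{proof}

In particular, the hypothesis on \eqref{eq:schr} in \citet{cp} cannot be replaced by any dimension-free bound on the condition number, even if one asks only for a Poincar\'e inequality. The failure is not confined to early times either. For fixed $\kappa$ and $\eps$, the Poincar\'e constant can exceed $\exp(\sqrt d)$ at a time of order $\log d$, which is a fixed fraction of the convergence time given by \eqref{eq:rate}.

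\section{Complexity of Wasserstein--Fisher--Rao gradient flow}\label{sec:complexity}

We consider randomised adaptive algorithms that know $d,\eps,\kappa,T$ and access $V$ through queries. A query at $y$ returns $V(y)$ and $\nabla V(y)$. The lower bound below is unchanged if it returns all derivatives of $V$ at $y$.

\begin{theorem}[Cost of sampling the flow]\label{thm:query}
Let $T\ge1$.
\begin{enumerate}[label=(\roman*)]
\item Under the hypotheses of Theorem~\ref{thm:upper}, for each $\delta\in(0,1)$ there is an algorithm that makes $\mathrm{poly}(d,T,1/\delta)$ queries and whose output law is within $CA+\delta$ of $\mu_T$ in total variation, for every $V\in\cV(d,\eps)$.
\item Suppose that $A_T\ge1$. If an algorithm makes at most $q$ queries and its output law is within $1/2$ of $\mu_T$ in total variation for every $V\in\cV(d,\eps)$, then $q\ge\exp(A_T^2)$.
\end{enumerate}
\end{theorem}

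\begin{proof}
Part (i) is proved in Appendix~\ref{app:alg}. For (ii) we combine Example~\ref{ex:bump} with the hidden-mode argument used for non-log-concave targets by \citet{lrg} and \citet{hz}.

Let $\Xi$ be a maximal $7\sqrt k$-separated subset of $\{|\xi|\le14\sqrt k\}$. Comparing volumes gives $|\Xi|\ge2^k$, and the balls $\mathcal B_\xi$, $\xi\in\Xi$, are disjoint. Run the algorithm on $V_0$. Let $E_\xi$ be the event that the $x$-component of some query, or of the output, lies in $\mathcal B_\xi$. At most $q+1$ of these events occur in any run, so $\Pr(E_\xi)\le(q+1)2^{-k}$ for some $\xi$.

Off $E_\xi$, the run on $V_{g_\xi}$ with the same random seed is identical, by Proposition~\ref{prop:embed}(i). Its output therefore has $x\in\mathcal B_\xi$ with probability at most $(q+1)2^{-k}$. By \eqref{eq:conc} this probability must be at least $\frac12-e^{-k}\ge\frac14$. Hence $q\ge2^{k-2}-1\ge\exp(A_T^2)$.
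\end{proof}

For comparison, when $\eps\le1/2$ the target $\pi$ itself can be sampled to accuracy $1/10$ with $d^{o(1)}$ queries \citep{oai}. Part (ii) applies to any particle system, with a particle drawn according to its weight as the output. So for fixed $\kappa$ and $\eps$, no choice of kernel, density estimator or resampling rule can track the WFR flow on all of $\cV(d,\eps)$ at cost $e^{o(d)}$.

\section{Discussion}

For smooth strongly log-concave targets, the worst-case behaviour of the WFR flow is decided by $A=\kappa\eps^2\sqrt d$. At bounded condition number and as $d\to\infty$, the flow keeps a dimension-free LSI if and only if $A$ stays bounded. When $A\to\infty$, its marginals of any fixed dimension are unconstrained. The cause is the interaction of the two components, since neither loses isoperimetry alone.

This limits the speed-up that can be obtained by following the flow. Birth--death adds $2\kappa$ to the exponent in \eqref{eq:rate}. At fixed condition number, however, an algorithm of polynomial cost can follow the flow for all targets only if $\kappa=O(\sqrt{\log d/d})$. This is a worst-case statement about the intermediate laws, and it does not say that samplers inspired by WFR fail to reach $\pi$. It does show that, at a fixed rate $\kappa$, polynomial guarantees on this class cannot be proved by showing that the samplers stay close to \eqref{eq:wfr}.

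Some questions remain open. We have not treated $\kappa>1$, and Theorem~\ref{thm:upper} requires $\kappa\eps^2$ to be below a constant. Theorem~\ref{thm:query} does not settle the cost of sampling in the window $1\lesssim A\lesssim\sqrt{\log d}$. It would also be useful to know whether convexity of \eqref{eq:schr} makes the flow tractable above the threshold.

\appendix

\section{Preservation of the Log-Sobolev inequality}

Both appendices use the following standard maximum principle. Let $w$ be continuous on $[0,T]\times\R^d$ and bounded above by a polynomial, with $w_0\le0$. Suppose that at each point where $w>0$, one of two things holds:
\begin{itemize}
\item $w$ is smooth there and $\partial_tw\le\Delta w+K(1+|y|)|\nabla w|$, for a fixed $K$; or
\item no smooth function touches $w$ from above there.
\end{itemize}
Then $w\le0$. Indeed, for large $m$ and $K'$, the function $w-\delta e^{K't}(1+|y|^2)^m$ cannot have a positive maximum for any $\delta>0$.

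\subsection{Proof of Lemma~\ref{lem:path}}\label{app:path}

Write $\br y=(10d+|y|^2)^{1/2}$. Let $Q_t\varphi(y)=\E\varphi(e^{-t}y+\sqrt{1-e^{-2t}}Z)$, with $Z\sim\cN(0,I_d)$, be the Ornstein--Uhlenbeck semigroup. Put $\bar h_t=e^{-\kappa t}Q_t\psi$ if $\eps\le1/10$, and $\bar h_t=0$ otherwise. By \eqref{eq:psi},
\begin{equation}\label{eq:Q}
-\eps e^{-2t}I\preceq\nabla^2Q_t\psi\preceq0,\qquad|\nabla Q_t\psi|\le\eps e^{-t}\br y .
\end{equation}

\emph{Step 1: the nonlinear remainder.} We claim that $\rho=h-\bar h$ satisfies
\begin{equation}\label{eq:rho}
|\nabla\rho_t(y)|\le C\eps^2e^{-\alpha t/2}\br y .
\end{equation}
For $\eps>1/10$ this follows from Lemma~\ref{lem:grad}. For $\eps\le1/10$, differentiating \eqref{eq:hj} gives
\[
\partial_t\nabla\rho=\big(\Delta+(2\nabla h-\nabla V)\cdot\nabla\big)\nabla\rho+(2\nabla^2\bar h-\nabla^2V-\kappa I)\nabla\rho+\nabla\big(|\nabla\bar h|^2-\nabla\psi\cdot\nabla\bar h\big).
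\]
By \eqref{eq:psi} and \eqref{eq:Q}, the matrix in the second term is at most $-\frac9{10}I$, and the last term has norm at most $4\eps^2e^{-t}\br y$. So wherever $\nabla\rho\ne0$,
\begin{equation}\label{eq:bern}
\big(\partial_t-\Delta-(2\nabla h-\nabla V)\cdot\nabla+\tfrac9{10}\big)|\nabla\rho|\le4\eps^2e^{-t}\br y .
\end{equation}
We have $\Delta\br y\le\br y/10$ and $\nabla V\cdot\nabla\br y\ge0$, and Lemma~\ref{lem:grad} gives $2|\nabla h|\le\br y/5$. The operator in \eqref{eq:bern}, applied to $40\eps^2e^{-t/2}\br y$, is therefore at least $4\eps^2e^{-t/2}\br y$. The maximum principle gives $|\nabla\rho|\le40\eps^2e^{-t/2}\br y$, which proves \eqref{eq:rho}.

\emph{Step 2: change of drift.} Let $dY_t=-\nabla V(Y_t)dt+\sqrt2\,dW_t$. By It\^o's formula,
\[
\exp\Big(h_{T-t}(Y_t)-h_T(Y_0)-\kappa\int_0^th_{T-s}(Y_s)ds\Big)
\]
is the stochastic exponential of $\sqrt2\int\nabla h_{T-s}(Y_s)\cdot dW_s$. Its integrand has linear growth, so it is a martingale by Bene\v s' criterion \citep[Corollary~3.5.16]{ks}. Take expectations, integrate against $\varphi\,e^{h_T}\pi$, and use the reversibility of $Y$. This gives
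\begin{equation}\label{eq:fk}
\int\varphi\,d\mu_T\propto\E\Big[\varphi(Y_T)\exp\Big(-\kappa\int_0^Th_t(Y_t)dt\Big)\Big],\qquad Y_0\sim\mu_0 .
\end{equation}
Let $\Phi_t=\kappa\int_t^TQ_{s-t}\bar h_s\,ds$. Then $(\partial_t+\Delta-y\cdot\nabla)\Phi=-\kappa\bar h$ and $\Phi_T=0$. By \eqref{eq:Q},
\begin{equation}\label{eq:Phi}
-\tfrac14\kappa\eps e^{-2t}I\preceq\nabla^2\Phi_t\preceq0,\qquad|\nabla\Phi_t|\le\kappa\eps e^{-t}\br y .
\end{equation}
By It\^o's formula, the stochastic exponential of $-\sqrt2\int\nabla\Phi_t(Y_t)\cdot dW_t$ at time $T$ equals
\[
\exp\Big(\Phi_0(Y_0)-\int_0^T\big(\kappa\bar h_t+\nabla\psi\cdot\nabla\Phi_t+|\nabla\Phi_t|^2\big)(Y_t)\,dt\Big).
\]
Bene\v s' criterion applies again. By Girsanov's theorem, \eqref{eq:fk} is proportional to $\E[\varphi(X_T)e^F]$, where
\begin{gather}
dX_t=-\nabla(V+2\Phi_t)(X_t)\,dt+\sqrt2\,dW_t,\qquad X_0\sim\tilde\mu_0\propto e^{-\Phi_0}\mu_0,\label{eq:X}\\
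F=\int_0^T\Psi_t(X_t)\,dt,\qquad\Psi_t=-\kappa\rho_t+\nabla\psi\cdot\nabla\Phi_t+|\nabla\Phi_t|^2 .\notag
\end{gather}
From \eqref{eq:psi}, \eqref{eq:rho} and \eqref{eq:Phi} we get $|\nabla\Psi_t|\le C\kappa\eps^2e^{-\alpha t/2}\br y$.

\emph{Step 3: size of the tilt.} The law $\tilde\mu_0$ is $\frac12$-strongly log-concave. By the contraction theorem of \citet{caf}, we may take $X_0$ to be a $\sqrt2$-Lipschitz function of a standard Gaussian vector. Since $\Phi=0$ unless $\eps\le1/10$, the potential $V+2\Phi_t$ is $\alpha/2$-strongly convex. Its gradient at the origin has norm at most $C\sqrt d$, and the same holds for the potential of $\tilde\mu_0$. It follows that $\E|X_t|^2\le Cd$.

Shifting the Gaussian vector by $v_0$ and $W$ by $\int_0^\cdot\dot v_s\,ds$ moves $X_t$ by at most
\[
\sqrt2\,|v_0|+\sqrt2\int_0^te^{-\alpha(t-s)/2}|\dot v_s|\,ds .
\]
So $X_t$ is $C$-Lipschitz, uniformly in $t$ and $T$. Consequently $|\nabla F|\le\kappa\eps^2L$, where $L=C\int_0^Te^{-\alpha t/2}\br{X_t}dt$ is $C$-Lipschitz and $\E L\le C\sqrt d$. Gaussian concentration gives $\log\E e^{s(L-\E L)^2}\le Cs$ for all sufficiently small $s>0$. Thus, for $\kappa\eps^2\le c$,
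\[
\log\E e^{12|\nabla F|^2}\le24\kappa^2\eps^4(\E L)^2+C\kappa^2\eps^4\le CA^2 .\qquad\square
\]

\subsection{Proof of Lemma~\ref{lem:as}}\label{app:as}

We use the Gaussian LSI $\lambda_{\mathbb P}=1$ and the Maurey--Pisier inequality \citep[Theorem~2.2]{pis}. With its constant rounded up, the latter states that
\[
\E\Upsilon(f-\E f)\le\E\Upsilon\big(\tfrac85|\nabla f|\,Z\big)
\]
for convex $\Upsilon$, where $Z$ is an independent standard normal variable. Both inequalities are dimension-free and hold on Wiener space.

In particular, $\E e^{s(F-\E F)}\le\Theta$ for $|s|\le3$. Normalise $F$ so that $\E e^F=1$. Then $0\le-\E F=\KL(\mathbb P\|\mathbb Q)\le\log\Theta$, and
\[
\E e^{3F}\le\Theta,\qquad\E e^{-F}\le\Theta^2,\qquad\E e^{-3F}\le\Theta^4 .
\]

Let $f$ be bounded and Lipschitz, let $\nu\propto f^2\mathbb Q$, and put $\mathcal E=\E_{\mathbb Q}|\nabla f|^2$. The Gaussian LSI and the entropy inequality give
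\begin{align*}
\KL(\nu\|\mathbb P)&\le\cI(\nu\|\mathbb Q)+\E_\nu|\nabla F|^2\le\cI(\nu\|\mathbb Q)+\tfrac12\KL(\nu\|\mathbb P)+\tfrac12\log\Theta,\\
\KL(\nu\|\mathbb Q)&=\KL(\nu\|\mathbb P)-\E_\nu F\le2\KL(\nu\|\mathbb P)+2\log\Theta .
\end{align*}
Together they yield the defective LSI
\begin{equation}\label{eq:def}
\Ent_{\mathbb Q}(f^2)\le16\,\mathcal E+4\log\Theta\;\E_{\mathbb Q}f^2 .
\end{equation}

Next let $f_0=f-\E_{\mathbb P}f$. By H\"older's inequality, the Maurey--Pisier inequality and H\"older's inequality again,
\[
\|f_0\|_{L^1(\mathbb Q)}\le\Theta^{1/3}\|f_0\|_{L^{3/2}(\mathbb P)}\le2\Theta^{1/3}\|\nabla f\|_{L^{3/2}(\mathbb P)}\le2\Theta\sqrt{\mathcal E}.
\]
With norms now taken under $\mathbb Q$, Jensen's inequality gives $\Ent_{\mathbb Q}(f_0^2)\ge\|f_0\|_2^2\log(\|f_0\|_2^2/\|f_0\|_1^2)$. If $\|f_0\|_2^2\ge e\Theta^4\|f_0\|_1^2$, then \eqref{eq:def} gives $\|f_0\|_2^2\le16\mathcal E$. Otherwise $\|f_0\|_2^2\le4e\Theta^6\mathcal E$. In both cases $\Var_{\mathbb Q}(f)\le16\Theta^6\mathcal E$.

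Finally, Rothaus' lemma \citep[Lemma~5.1.4]{bgl} states that $\Ent_{\mathbb Q}(f^2)\le\Ent_{\mathbb Q}((f-\E_{\mathbb Q}f)^2)+2\Var_{\mathbb Q}(f)$. With \eqref{eq:def} this gives
\[
\Ent_{\mathbb Q}(f^2)\le16\mathcal E+(4\log\Theta+2)\,16\Theta^6\mathcal E\le64\,\Theta^7\mathcal E.\qquad\square
\]

\subsection{Proof of Theorem~\ref{thm:query}(i)}\label{app:alg}

By Lemmas~\ref{lem:path} and~\ref{lem:as} and Pinsker's inequality, the law of $X_T$ in \eqref{eq:X} is within $CA$ of $\mu_T$. The LSI for $\tilde\mu_0$ gives $\KL(\mu_0\|\tilde\mu_0)\le Cd$. So, at an error of $\delta/2$, we may generate $X_0$ by running the Langevin diffusion for $\tilde\mu_0$ from $\mu_0$ for a time $T'=C\log(2d/\delta)$. It remains to simulate the concatenated diffusion.

When $\Phi\ne0$,
\[
\nabla\Phi_t(y)=\frac\kappa2\int_t^{2T-t}e^{-\kappa(r+t)/2}e^{-r}\,Q_r(\nabla\psi)(y)\,dr .
\]
This is $C\br y$-Lipschitz in $t$. Drawing $r$ and the Gaussian variable in $Q_r$ gives an unbiased one-query estimator of it, with second moment at most $C\br y^2$.

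On each of the two time intervals, use the Euler--Maruyama scheme with a small step of size about $\gamma$, averaging $\lceil1/\gamma\rceil$ independent estimators per step. The drift is Lipschitz and strongly dissipative. So the scheme has second moments at most $Cd$, and its drift differs from the exact one by at most $C\gamma d$ in mean square. By Girsanov's theorem, the KL divergence of the scheme from the diffusion is at most $C\gamma d(T+T')$. Take $\gamma=c\delta^2/(d(T+T'))$ and apply Pinsker's inequality. \hfill$\square$

\section{Proof of Proposition~\ref{prop:embed}}\label{app:embed}

In this appendix $C$, and the constants in $O(\cdot)$, denote quantities bounded by a universal power of $Be^T/\eta$. The construction uses a small parameter $\sigma_0\le1/8$, and none of these constants depends on it. We impose finitely many conditions of the form $C\sigma_0\le1$, so we may take $\sigma_0$ to be a universal negative power of $Be^T/\eta$. We then choose $C_*$ so large that
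\begin{equation}\label{eq:Abig}
A\ge2\sigma_0^{-4}S .
\end{equation}

Let $n=d-k-1$. Since $d\ge A^2$, we have $n\ge d/4\ge2$. Write $y=(x,u,z)\in\R^k\times\R\times\R^n$ and $r=|z|$. Set
\[
\sigma=\sigma_0\eps,\qquad\ao=1-\sigma,\qquad N=\sigma\sqrt n,\qquad M=c_0N,\qquad\Lambda=S/\sigma_0,\qquad\varrho=\frac{\Lambda}{\kappa N},
\]
where $c_0\in(0,1]$ is a universal constant fixed in Section~\ref{app:pot}. By \eqref{eq:Abig},
\begin{equation}\label{eq:scales}
\varrho\le\frac{2\eps S}{\sigma_0^2A}\le\sigma_0\sigma,\qquad\text{and so}\qquad S\le\Lambda\le\kappa N\le N .
\end{equation}

\subsection{The Gaussian flow and its ancestral lineage}

Let $V^\circ=\frac{\ao}2|y|^2+Mu$. For this potential, \eqref{eq:hj} with initial datum $V^\circ-|y|^2/2$ has the solution $h_t^\circ=-\frac{a_t}2|y|^2+b_tu+\mathrm{const}(t)$, where
\[
\dot a=-(2\ao+\kappa+2a)a,\quad a_0=\sigma,\qquad\dot b=-(\ao+\kappa+2a)b+Ma,\quad b_0=M .
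\]
Thus $\sigma e^{-3t}\le a_t\le\sigma$ and $0\le b_t\le M$. The measure $\mu_t^\circ\propto e^{h_t^\circ-V^\circ}$ is Gaussian with precision $(\ao+a_t)I$. Under it, $u$ and $r$ have modes
\[
\hat u_t=\frac{b_t-M}{\ao+a_t},\qquad\hat r_t=\Big(\frac{n-1}{\ao+a_t}\Big)^{1/2}.
\]
Put $\beta_t=\ao+2a_t$ and
\[
\mathcal L_t:=\Delta+(2\nabla h_t^\circ-\nabla V^\circ)\cdot\nabla=\Delta-\beta_t\,y\cdot\nabla+(2b_t-M)\partial_u .
\]
The ancestral lineage $(\bar u_t,\bar r_t)_{t\in[0,T]}$ follows the drift of $\mathcal L_t$ backwards in time:
\begin{equation}\label{eq:lineage}
\dot{\bar u}=\beta\bar u-2b+M,\qquad\dot{\bar r}=\beta\bar r-\frac{n-1}{\bar r},\qquad(\bar u_T,\bar r_T)=(\hat u_T,\hat r_T).
\end{equation}

For the first coordinate, let $H=b-a\bar u$ and $v=(\ao+a)(\hat u-\bar u)$. Direct differentiation gives
\[
\dot{\bar u}=-(H+v),\qquad\dot H=-(\ao+\kappa)H,\qquad\dot v=\ao v-\kappa H,\qquad v_T=0 .
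\]
Hence
\begin{equation}\label{eq:u}
v=\kappa\omega_1H,\qquad\dot{\bar u}=-H(1+\kappa\omega_1),\qquad\omega_1(t):=\int_0^{T-t}e^{-(2\ao+\kappa)s}ds\in[0,1].
\end{equation}
Since $v_0=-\bar u_0$, we have $H_0=M+\sigma\kappa\omega_1(0)H_0$. Therefore $Me^{-2T}\le H_t\le2M$.

For the second coordinate, define $\omega_2$ by $(n-1)/\bar r^2=\ao+a-\kappa a\omega_2$. Then \eqref{eq:lineage} becomes
\begin{equation}\label{eq:r}
\dot{\bar r}=a\bar r(1+\kappa\omega_2),\qquad\dot\omega_2=\big(4\ao+\kappa+2a(1-\kappa\omega_2)\big)\omega_2-1,\qquad\omega_2(T)=0 .
\end{equation}
Backwards in time $\omega_2$ stays in $[0,1]$. It follows that $\sqrt{n-1}\le\bar r\le2\sqrt n$ and $\omega_2(t)\le\int_0^{T-t}e^{-(4\ao+\kappa)s}ds$. Consequently
\begin{equation}\label{eq:gap}
\omega_1(t)-\omega_2(t)\ge\int_0^{T-t}e^{-3s}(1-e^{-s})\,ds\ge C^{-1}\min(1,T-t)^2 .
\end{equation}

By \eqref{eq:u}, $\bar u$ is strictly decreasing. Let $\tau:\mathcal U\to[0,T]$ be its inverse, and put $\Gamma=\bar r\circ\tau$. By \eqref{eq:u} and \eqref{eq:r}, $|\tau^{(l)}|\le CN^{-l}$ and $|\Gamma^{(l)}|\le CN^{1-l}$ for $l=1,2$. Also $|b_t-a_tu|\le CN$ for $u\in\mathcal U$. Define
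\[
\ell=r-\Gamma(u)\quad(u\in\mathcal U),\qquad D_t=(u-\bar u_t)^2+(r-\bar r_t)^2 .
\]
Then $\nabla\ell\cdot\nabla h_t^\circ=-a_tr-\Gamma'(u)(b_t-a_tu)$ is a $C$-Lipschitz function of $(u,r)$. Evaluating it at $(\bar u_t,\bar r_t)$ with \eqref{eq:u} and \eqref{eq:r}, we obtain for $u\in\mathcal U$
\begin{equation}\label{eq:trans}
\ell=O(\sqrt{D_t}),\qquad\nabla\ell\cdot\nabla h_t^\circ=-\kappa Nj(t)+O(\sqrt{D_t}),\qquad j:=\frac{a\bar r}{N}\,\frac{\omega_1-\omega_2}{1+\kappa\omega_1}.
\end{equation}
The function $j$ and its first two derivatives are bounded by $C$. By \eqref{eq:gap}, $j(t)\ge C^{-1}\min(1,T-t)^2$. This is the transversality described in Section~\ref{sec:lower}.

\subsection{The potential}\label{app:pot}

Fix a smooth $\theta:[0,\infty)\to[0,1]$ with $\theta(0)=0$ and $\theta=1$ on $[\frac12,\infty)$. We want $h-h^\circ$ to be close to $\theta(t)g(x)$. The source needed for this is
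\[
f(t,x)=(\theta'+\kappa\theta)g-\theta(\Delta g-\beta_t\,x\cdot\nabla g)-\theta^2|\nabla g|^2 .
\]
It satisfies $|f|\le C_0BS^2$ for a universal $C_0\ge1$.

Put $\eta'=\eta/(12T)$ and $\delta=\eta'/(2C_0B)$. Let $\chi:[0,T]\to[0,1]$ be smooth, equal to $1$ on $[\delta,T-\delta]$ and supported in $[\delta/2,T-\delta/2]$, with two derivatives bounded by $C$. Then
\begin{equation}\label{eq:cut}
\int_0^T(1-\chi(t))\|f(t,\cdot)\|_\infty\,dt\le\eta'S^2 .
\end{equation}
The function $G=\chi f/j$ satisfies $\|\partial_t^i\nabla_x^lG\|_\infty\le CS^{2-l}$ for $i+l\le2$. Let $\tilde G(y)=G(\tau(u),x)$, extended by zero for $u\notin\mathcal U$.

Fix a smooth $\varsigma$ supported in $[-2,2]$ with $\varsigma(s)=s$ on $[-1,1]$. Fix also a smooth $\chi_0$ that equals $1$ near $0$ and vanishes on $[\frac14,\infty)$. Define
\[
p_1=\varrho\,\tilde G\,\varsigma(\ell/\Lambda),\qquad p_0=-Mu\,\chi_0\Big(\frac{u^2+r^2}{n}\Big),\qquad p=p_0+p_1,\qquad V_g=V^\circ+p .
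\]
The term $p_1$ creates the source. The term $p_0$ only moves the mode back to the origin.

On the support of $p_1$ we have $r\ge\sqrt{n-1}-2\Lambda>\sqrt n/2$. So $p_1$ is smooth, and on its support $|\nabla\ell|\le C$ and $\|\nabla^2\ell\|\le C/N$. With \eqref{eq:scales} this gives
\begin{equation}\label{eq:p1}
\|\nabla^lp_1\|_\infty\le C\varrho S^{2-l}\le C\sigma_0\sigma S^{2-l},\qquad l=0,1,2 .
\end{equation}
By scaling, we can fix $c_0$ so that
\begin{equation}\label{eq:p0}
\|\nabla^lp_0\|_\infty\le\tfrac12\sigma\,n^{1-l/2},\qquad l=0,1,2 .
\end{equation}
For small $\sigma_0$ we get $\|\nabla^2p\|\le\sigma$, and hence $(1-2\sigma)I\preceq\nabla^2V_g\preceq I$. Near the origin $V_g=\frac\ao2|y|^2$. Thus $V_g\in\cV(d,\eps)$. Part (i) of the proposition follows from the formula for $f$.

\begin{remark}\label{rem:target}
When $S=1$, \eqref{eq:p1} gives $|p_1|\le\eta$ for small $\sigma_0$. Moreover $|p_0|\le\sigma n$, and $p_0$ is supported in $\{r\le\sqrt n/2\}$. Under the Gaussian law proportional to $e^{-V^\circ}$, this set has mass at most $e^{-c_1n}$ for a universal $c_1>0$. So the total variation distance from $\pi$ to this Gaussian tends to zero as $\eta\to0$ and $A\to\infty$. This proves Theorem~\ref{thm:univ}(ii).
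\end{remark}

Write $E=S^2+D_t$. We claim that, on $[0,T]\times\R^d$,
\begin{equation}\label{eq:key}
|p|\le C\sigma_0E,\qquad|\nabla p|\le C\sigma_0\sqrt E,\qquad|\nabla p\cdot\nabla h_t^\circ+\chi(t)f(t,x)|\le C\sigma_0E .
\end{equation}
On the support of $p_0$ we have $D_t\ge(\sqrt{n-1}-\sqrt n/2)^2\ge n/25$. The first two bounds then follow from \eqref{eq:p1} and \eqref{eq:p0}. As $p_0$ does not depend on $x$, we also have $|\nabla p_0\cdot\nabla h_t^\circ|\le CN^2\le C\sigma_0E$ on its support.

It remains to treat $p_1$. For all $u\in\R$ we have $\tilde G=G(t,x)+O(S^2\sqrt{D_t}/N)$. If $u\notin\mathcal U$, then $\nabla p_1=0$ and $\tilde G=0$, so $\chi f=jG=O(S^2\sqrt{D_t}/N)$. If $u\in\mathcal U$, then
\[
\nabla p_1\cdot\nabla h_t^\circ=\tilde G\,\varsigma'(\ell/\Lambda)\,\frac{\nabla\ell\cdot\nabla h_t^\circ}{\kappa N}+\varrho\,\varsigma(\ell/\Lambda)\,\nabla\tilde G\cdot\nabla h_t^\circ .
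\]
The last term is $O(\varrho S^2)$, because $|x|\le BS$ on the support of $\tilde G$ and $|\tau'(u)(b_t-a_tu)|\le C$. In the first term, use \eqref{eq:trans} to replace the fraction by $-j(t)$ and then $\varsigma'(\ell/\Lambda)$ by $1$. Finally replace $\tilde G$ by $G(t,x)$. The result is $-jG=-\chi f$. By \eqref{eq:scales}, the total error is at most
\[
CS^2\sqrt{D_t}\Big(\frac1{\kappa N}+\frac1\Lambda+\frac1N\Big)\le C\sigma_0S\sqrt{D_t}\le C\sigma_0E .
\]
The same bound covers the case $u\notin\mathcal U$. This proves \eqref{eq:key}.

\subsection{Comparison}

Let $h$ solve \eqref{eq:hj} for $V_g$, and put $\phi=h-h^\circ$. Then $\phi_0=p$ and $\mathcal M[\phi]=0$, where
\[
\mathcal M[\phi]:=(\partial_t-\mathcal L_t+\kappa)\phi-|\nabla\phi|^2+\nabla p\cdot\nabla\phi+\nabla p\cdot\nabla h_t^\circ .
\]
By the definition of $f$ and \eqref{eq:key}, $\mathcal M[\theta g]=(1-\chi)f+O(\sigma_0E)$. Consider the barriers
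\[
\phi^\pm=\theta g\pm\big(\eta'D_t+\zeta(t)\big),\qquad\zeta(t)=\eta'S^2(1+5t)+\int_0^t(1-\chi(s))\|f(s,\cdot)\|_\infty\,ds .
\]
Where $z\ne0$ we have $|\nabla D_t|^2=4D_t$ and $\nabla D_t\cdot\nabla g=0$. Moreover, by \eqref{eq:lineage},
\[
(\partial_t-\mathcal L_t)D_t=2\beta_tD_t+\frac{2(n-1)(r-\bar r_t)^2}{r\,\bar r_t}-4\ge\tfrac32D_t-4 .
\]
Therefore
\[
\pm\mathcal M[\phi^\pm]\ge5\eta'S^2+\eta'\big(\tfrac32D_t-4\big)-4\eta'^2D_t-C\sigma_0E\ge(\eta'-C\sigma_0)E\ge0
\]
for small $\sigma_0$. We may also assume that $|p|\le\eta'E$, which gives $\phi_0^-\le\phi_0\le\phi_0^+$.

Let $w=\pm(\phi-\phi^\pm)$. By Lemma~\ref{lem:grad}, $w$ grows at most quadratically. Where $z\neq0$ it satisfies $\partial_tw\le\Delta w+\mathbf b\cdot\nabla w-\kappa w$, with
\[
\mathbf b=2\nabla h^\circ-\nabla V_g+\nabla\phi+\nabla\phi^\pm ,
\]
and $\mathbf b$ grows at most linearly, again by Lemma~\ref{lem:grad}. Near $z=0$, $w$ is a smooth function plus $2\eta'\bar r_t|z|$, so no smooth function touches it from above at $z=0$. The maximum principle gives $w\le0$. Using \eqref{eq:cut}, we conclude that
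\[
|\phi_t-\theta(t)g|\le\eta'D_t+7T\eta'S^2 .
\]

Now let $0\le T-t\le\eps S/A$. Then $t\ge\frac12$, so $\theta(t)=1$. We have $\mu_t\propto e^{\phi_t-p}\mu_t^\circ=e^{g+R}\mu_t^\circ$, where
\[
|R|\le2\eta'D_t+8T\eta'S^2 .
\]
Since $\omega_1,\omega_2\le T-t$, the points $(\bar u_t,\bar r_t)$ and $(\hat u_t,\hat r_t)$ are at distance at most $C\kappa N(T-t)\le C\sigma_0S\le S$. So $D:=(u-\hat u_t)^2+(r-\hat r_t)^2$ satisfies $D_t\le2D+2S^2$. This gives $|R|\le\eta(S^2+D)$.

Finally, $\mu_t^\circ=\cN(0,s^2I_k)\otimes m$ with $s^2=(\ao+a_t)^{-1}$, which lies in $[1,1+\eta]$ for small $\sigma_0$. Under $m$, the variables $u$ and $r$ are independent and have $\frac34$-strongly log-concave densities. On each side of its mode, such a density divided by the Gaussian density with variance $\frac43$ and the same mode is non-increasing in the distance to the mode. Hence $|u-\hat u_t|$ and $|r-\hat r_t|$ are stochastically dominated by $|\cN(0,\frac43)|$. It follows that $\int e^{D/4}dm\le(1-\frac23)^{-1}=3$. This proves (ii). \hfill$\square$

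\end{document}
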